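# A short proof that nearly common eigenvectors persist along geodesics of SPD matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the geodesic path between two symmetric and positive-definite (SPD) kernel matrices. Katz, Lederman and Talmon showed that if the eigenvectors of the kernels are $\epsilon$-close, then they are approximate eigenvectors along the whole path, with log-linear eigenvalues and an $\mathcal O(\epsilon)$ residual. We prove this without perturbation theory. We write the geodesic as a linear interpolation with a matrix weight, which gives an exact formula for the residual. The resulting bound is explicit, holds for every $\epsilon$, and requires neither spectral gaps nor bounded eigenvalue ratios.

## 1 Introduction

Two aligned datasets, recorded by different sensors, can be compared through their kernel matrices $K_1$ and $K_2$. Katz, Lederman and Talmon [1] join the kernels by a geodesic $\gamma(t)$ on the manifold of SPD matrices and plot the logarithms of its eigenvalues against $t$. Straight lines in this diagram are interpreted as components seen by both sensors.

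Measured kernels seldom share an eigenvector exactly, so this interpretation needs a stability statement. That statement, [1, Proposition 5.3], is the main theoretical result of their analysis. Its proof expands the eigenvalues and eigenvectors of $K_1^{-1/2}K_2K_1^{-1/2}$ in powers of $\epsilon$, estimates the diagonal and off-diagonal coefficients separately, and applies a Taylor expansion to $x^t$. The expansions divide by spectral gaps and are valid only for small $\epsilon$.

Here, we do not need to locate these eigenvalues and eigenvectors. We use instead the fact that $x^t$ lies between $1$ and $x$ for every $x>0$.

The paper contributes three things. (i) We prove the result of [1] from the spectral theorem and scalar inequalities, with an explicit constant and fewer assumptions. The complete argument is Section 5.1 together with Appendix A.1. (ii) We read off, from the same identity, the two companion results of [1] on common and non-common eigenvectors. (iii) We show that our constant has the optimal order among bounds valid for all $\epsilon$, and that it can be replaced by $1+o(1)$ as $\epsilon\to0$.

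## 2 Related work

The closest work is [1], whose proof adapts the perturbation argument of Shnitzer, Wu and Talmon [2, Theorem 4]. More recently, Arbel, Steinerberger and Talmon [3] studied the path $K_1^{1-t}K_2^t$ by complex interpolation. They address the reverse implication, from near log-linearity to alignment with the leading eigenvectors, and their path is in general not the geodesic.

The matrix $\gamma(t)$ is also known as the weighted geometric mean [4], and it depends smoothly on the kernels. Comparison with a nearby commuting pair therefore gives an $\mathcal O(\epsilon)$ residual, but it does not identify the constant, which is part of the claim in [1]. That requires a further sensitivity estimate, such as the derivative bound of Iannazzo [5, Eq. (3.3)] for $t=1/2$. His bound involves a condition number and the extreme eigenvalues of $K_1^{-1}K_2$. Our argument uses no such estimate, and only the square root of a condition number enters it.

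The tools we use are classical. Simultaneous diagonalization by congruence is a standard way to evaluate $\gamma(t)$ [5, Section 4], and divided differences are standard in the study of matrix functions. Normalizing a pair of positive matrices by their sum goes back to Pusz and Woronowicz [6]. Bounding a matrix through the condition number of its eigenvector matrix is the device of Bauer and Fike [7]. Finally, for $n=2$ the geometric mean is known to be a linear combination of its two arguments [4, Proposition 4.1.12], and identity (5) below is an analogue with matrix coefficients. We are not aware of an earlier application of such an identity to the present problem.

## 3 Preliminaries

### 3.1 On geodesics between SPD matrices

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $A\preceq B$ when $B-A$ is symmetric positive semi-definite. In the affine-invariant metric, the geodesic between two $n\times n$ SPD matrices is

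$$
\gamma(t)=K_1^{1/2}C^{\,t}K_1^{1/2},\qquad C=K_1^{-1/2}K_2K_1^{-1/2}. \tag{1}
$$

For our purposes, (1) may be taken as a definition.

### 3.2 Diffusion kernels

The kernels in [1] are those of diffusion maps [8]. Each is SPD and similar to a row-stochastic matrix, so

$$
\|K_1\|=\|K_2\|=1. \tag{2}
$$

The proof in [1] also relies on this normalization. From here on, $K_1$ and $K_2$ are arbitrary SPD matrices of order $n\ge2$ that satisfy (2), and $t\in(0,1)$.

## 4 Problem formulation

For $j=1,2$, write $K_j=V_jM_jV_j^\top$, where $V_j$ is orthogonal with columns $v_j^i$ and $M_j=\operatorname{diag}(\mu_j^1,\dots,\mu_j^n)$. The eigenvalues of $K_1$ are in descending order, so $\mu_1^1=1$. The eigenvectors are *nearly common* in the sense that

$$
\|V_2-V_1\|\le\epsilon .
$$

Define the eigenvalue ratios, their gaps, and the smallest weighted gap by

$$
\ell_i=\mu_2^i/\mu_1^i,\qquad \gamma_i=\min_{j\ne i}|\ell_i-\ell_j|,\qquad m=\min_i\mu_1^i\gamma_i .
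$$

Our goal is to bound the residual

$$
r_k(t)=\left\|\left(\gamma(t)-(\mu_1^k)^{1-t}(\mu_2^k)^tI\right)v_1^k\right\| .
$$

In this notation, [1, Proposition 5.3] asserts that if $1/c\le\ell_i\le c$ for all $i$, then $r_k(t)=\mathcal O(\epsilon)$, with a constant depending on $c^t$ and $1/m$.

## 5 The geodesic as a linear interpolation

### 5.1 Building the weight

The construction has two steps. First, diagonalize $C=U\Lambda U^\top$ with $U$ orthogonal, and put $S=K_1^{1/2}U$. By (1),

$$
K_1=SS^\top,\qquad K_2=S\Lambda S^\top,\qquad \gamma(t)=S\Lambda^tS^\top. \tag{3}
$$

Second, for $x>0$ let $\theta(x)=(x^t-1)/(x-1)$, extended continuously by $\theta(1)=t$. Since $x^t$ lies strictly between $1$ and $x$ when $x\neq1$,

$$
x^t=(1-\theta(x))+\theta(x)\,x,\qquad 0<\theta(x)<1. \tag{4}
$$

Given any two numbers $\mu_1,\mu_2>0$, set $\ell=\mu_2/\mu_1$ and $\mu_t=\mu_1^{1-t}\mu_2^t$. The *weight* is the invertible matrix

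$$
\Theta=STS^{-1},\qquad\text{where } T=\theta(\Lambda/\ell).
$$

It is generally not symmetric, so its norm may exceed $1$. We will control this norm by

$$
\sigma=\sqrt{\lambda_{\min}(K_1+K_2)}\le\sqrt2 .
$$

### 5.2 Illustrative example

A small example shows what kind of bound is possible. Let $0<\delta\le1/25$, and take $V_1=I$, $M_1=\operatorname{diag}(1,\delta)$ and $M_2=\operatorname{diag}(1,2\delta)$. Let $V_2$ be the rotation by the angle $\phi\in(0,\pi/2]$ with $\sin\phi=5\sqrt\delta$. Then we have $c=2$, $m=\delta$ and $\epsilon=2\sin(\phi/2)\le5\sqrt{2\delta}$.

Here $\det C=2$, $C_{11}\le1$ and $C_{22}\ge\sin^2\phi/\delta=25$. In particular, $\operatorname{tr}(C^{1/2})\ge\sqrt{\operatorname{tr}C}\ge5$. The Cayley–Hamilton theorem for $C^{1/2}$ gives

$$
\gamma(1/2)_{11}=(C^{1/2})_{11}=\frac{C_{11}+\sqrt2}{\operatorname{tr}(C^{1/2})}<\frac12 .
$$

Consequently,

$$
r_1(1/2)>\frac12>\frac{\epsilon}{15\sqrt m}.
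$$

Thus, in the class of matrices of Section 3.2, a constant that is valid for all $\epsilon$ must grow at least as fast as $1/\sqrt m$, even when $c$ is fixed.

### 5.3 Analysis

We now state the results, and prove them in Appendix A. The first is the matrix form of (4).

**Lemma 5.1.** *For any $\mu_1,\mu_2>0$,*

$$
\frac{\gamma(t)}{\mu_t}=(I-\Theta)\frac{K_1}{\mu_1}+\Theta\,\frac{K_2}{\mu_2}. \tag{5}
$$

*Moreover, $G=(\mu_t/\mu_2)\Theta K_2$ satisfies $0\preceq G\preceq\gamma(t)\preceq I$, and $\|\Theta\|\le\sqrt2/\sigma$.*

Applying (5) to an eigenvector of $K_1$ gives the residual exactly. Only one pair of eigenvectors is involved.

**Proposition 5.2.** *Let $v_1$ and $v_2$ be eigenvectors of $K_1$ and $K_2$ with eigenvalues $\mu_1$ and $\mu_2$. Then*

$$
(\gamma(t)-\mu_tI)v_1=(G-\mu_t\Theta)(v_1-v_2),
$$

*and the norm of this vector is at most $(1+\sqrt2/\sigma)\|v_1-v_2\|$.*

Expressing $\sigma$ through the eigenvalues of the kernels gives the main result.

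**Proposition 5.3 (main result).** *In the setting of Section 4, let $\rho=\min_i\max(\mu_1^i,\mu_2^i)$. Then $\rho\ge m$, and for every $k$, every $t\in(0,1)$ and every $\epsilon>0$,*

$$
r_k(t)\le\frac{4\epsilon}{\sqrt\rho}.
$$

*In particular, $r_k(t)\le4\epsilon/\sqrt m$ whenever $m>0$.*

This contains [1, Proposition 5.3]. The constant $4/\sqrt m$ does not involve $c$, $t$ or $n$, and by Section 5.2 its order is optimal. The bound in terms of $\rho$ remains finite when two ratios $\ell_i$ coincide, in which case $m=0$.

Because the weight is invertible, the same computation also recovers [1, Propositions 5.1 and 5.5].

**Corollary 5.4.** *Let $v$ be an eigenvector of $K_1$ with eigenvalue $\mu_1$. For any $\mu_2>0$, we have $\gamma(t)v=\mu_tv$ if and only if $K_2v=\mu_2v$. Hence $v$ is an eigenvector of $\gamma(t)$ if and only if it is an eigenvector of $K_2$.*

The last statement concerns the limit $\epsilon\to0$, which is the regime of the expansions in [1]. It is not needed for the main result.

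**Proposition 5.5.** *Fix $V_1$, $M_1$, $M_2$, $k$ and $t$, and suppose $\ell_i\le c$ for all $i$. As $\epsilon\to0$,*

$$
r_k(t)\le\big(\min\{1,\,c^t/\gamma_k\}+o(1)\big)\,\epsilon ,
$$

*where $c^t/0$ is read as $\infty$.*

**Remark 5.6.** The proof in [1] ends with the leading coefficient $2c^t/\min_i\big(\gamma_i\sqrt{\mu_1^i}\big)$. This is at least $2c^t/\gamma_k$, so Proposition 5.5 improves on it as well. In addition, [1, Remark 5.4] reports from experiments that very small eigenvalues do little harm to the principal eigenvectors. Proposition 5.5 confirms this to first order in $\epsilon$, whereas Section 5.2 shows that for general SPD matrices it can fail when $\epsilon$ is of order $\sqrt m$.

## 6 Conclusions

We showed that the stability of nearly common eigenvectors along the geodesic follows from one identity, which presents the geodesic as a linear interpolation with a matrix weight. The identity replaces the perturbation expansions of the earlier proof, and it removes the assumptions on gaps and eigenvalue ratios.

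One question remains open here. The lower bound in Section 5.2 uses general SPD matrices of norm one. Kernels built from samples of a manifold have more structure, and a smaller constant may hold for them.

## Appendix A: Proofs

### A.1 The main result

**Proof of Lemma 5.1.** By (4), $(\Lambda/\ell)^t=(I-T)+T\Lambda/\ell$. Multiplying by $S$ on the left and by $S^\top/\mu_1$ on the right, and using (3), gives (5).

Both terms on the right of (5) are congruent to positive diagonal matrices, so $0\preceq G\preceq\gamma(t)$. By (3) and the inequality $x^t\le1-t+tx$, we also have $\gamma(t)\preceq(1-t)K_1+tK_2\preceq I$.

Finally, let $R=S(I+\Lambda)^{1/2}$, so that $RR^\top=K_1+K_2$. Diagonal matrices commute, so $\Theta=RTR^{-1}$. Therefore $\|\Theta\|\le\|R\|\,\|R^{-1}\|\le\sqrt2/\sigma$. ∎

**Proof of Proposition 5.2.** Since $K_1v_1=\mu_1v_1$, identity (5) gives $\gamma(t)v_1=\mu_t(I-\Theta)v_1+Gv_1$. That is,

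$$
(\gamma(t)-\mu_tI)v_1=Hv_1,\qquad H=G-\mu_t\Theta=\frac{\mu_t}{\mu_2}\,\Theta\,(K_2-\mu_2I). \tag{6}
$$

The second expression for $H$ shows that $Hv_2=0$. The first, together with Lemma 5.1 and $\mu_t\le1$, shows that $\|H\|\le1+\sqrt2/\sigma$. ∎

**Proof of Proposition 5.3.** Let $x$ be a unit eigenvector of $K_1+K_2$ for its smallest eigenvalue. The vector

$$
\big(M_1^{1/2}V_1^\top x,\ M_2^{1/2}V_2^\top x\big)\in\mathbb R^{2n}
$$

has norm $\sigma$. Replacing $V_2$ by $V_1$ moves it by at most $\epsilon$, and produces a vector of squared norm $\sum_i(\mu_1^i+\mu_2^i)\langle v_1^i,x\rangle^2\ge\rho$. Hence $\sqrt\rho\le\sigma+\epsilon$.

Since $\|v_1^k-v_2^k\|\le\epsilon$, Proposition 5.2 gives $\sigma\,r_k(t)\le(\sigma+\sqrt2)\epsilon\le2\sqrt2\,\epsilon$. Also $r_k(t)\le1$, because $0\preceq\gamma(t)\preceq I$ and $0<\mu_t\le1$. Therefore

$$
\sqrt\rho\;r_k(t)\le\sigma\,r_k(t)+\epsilon\,r_k(t)\le(2\sqrt2+1)\,\epsilon\le4\epsilon .
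$$

It remains to compare $\rho$ with $m$. Since $\mu_1^1=1$, we have $\ell_1\le1$, and the minimum defining $\rho$ is attained at some $i\ge2$. For this $i$,

$$
m\le\mu_1^i\,|\ell_i-\ell_1|=|\mu_2^i-\ell_1\mu_1^i|\le\max(\mu_1^i,\mu_2^i)=\rho. \qquad∎
$$

### A.2 The additional results

**Proof of Corollary 5.4.** Equation (6) used only that $v_1$ is an eigenvector of $K_1$, so it holds for $v$ and any $\mu_2>0$. Since $\Theta$ is invertible, $Hv=0$ exactly when $K_2v=\mu_2v$. The last claim follows because $\mu_2\mapsto\mu_t$ is a bijection of $(0,\infty)$, and both $K_2$ and $\gamma(t)$ have positive eigenvalues. ∎

**Proof of Proposition 5.5.** Take $\mu_1=\mu_1^k$ and $\mu_2=\mu_2^k$, so that $r_k(t)\le\|H\|\epsilon$ by Proposition 5.2. The weight $\Theta=K_1^{1/2}\theta(C/\ell_k)K_1^{-1/2}$ is continuous in $K_2$, and hence so is $H$. As $\epsilon\to0$, we have $K_2\to V_1M_2V_1^\top$. It therefore suffices to bound $\|H\|$ when $V_2=V_1$.

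In that case $G$ and $\mu_t\Theta$ are diagonal in the basis $V_1$, with entries in $[0,1]$, so $\|H\|\le1$. If $\gamma_k>0$, then by (6) the $k$th diagonal entry of $H$ is zero, and for $i\ne k$ the $i$th entry is

$$
\frac{\ell_i^{\,t}-\ell_k^{\,t}}{\ell_i-\ell_k}\,(\mu_2^i-\mu_2^k).
$$

Its absolute value is at most $c^t/\gamma_k$. ∎
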